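# A SHORT CONVERGENCE PROOF FOR THE DECENTRALIZED PROXIMAL GRADIENT METHOD WITH INEXACT GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the decentralized proximal gradient method with a biased stochastic gradient converges linearly, down to the noise level, under the proximal Polyak-Łojasiewicz condition on time-varying networks. The proof consists of one inequality for a single proximal step and one induction. It retains the step size, iteration count, admissible noise and both accuracy guarantees of the original theorem. The original number of communications is insufficient in general, as we show by examples. We recover it under an explicit condition, and otherwise add a logarithmic term that cannot be omitted.

## INTRODUCTION

Consider $n$ nodes that jointly solve the composite problem

$$\min_{x\in\mathbb R^d}\Big[F(x):=\frac1n\sum_{i=1}^n f_i(x)+r(x)\Big],\tag{1}$$

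where each $f_i$ is smooth and possibly non-convex, and $r$ is convex.

For one node, Karimi et al. (2016) proved linear convergence of the proximal gradient method under the proximal Polyak-Łojasiewicz (PL) condition. Versions with gradient errors appear in Reddi et al. (2016), Li & Li (2018) and Kim et al. (2021).

On a network, one can run several averaging rounds per iteration. Chen & Ozdaglar (2012) analyze such a scheme as an inexact centralized method. Rogozin et al. (2023) treat strongly convex composite problems through an inexact model and an auxiliary trajectory. Kuruzov et al. (2022) treat the PL case with $r=0$, using quadratic growth and a separate analysis of bias and variance. We borrow their idea of maintaining a bound on the consensus error by induction.

Our subject is the main result of Anonymous (n.d.), cited below as [A]: its Theorem 12 and the deterministic version, Theorem 11. The argument in [A] uses two perturbed PL inequalities, a gradient error lemma, two lemmas on cross terms created by the local proximal steps, and quadratic growth. Our contributions are as follows.

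1. **One inequality for all nodes.** We write the one-step estimate so that its left side is convex in the new point. It can then be averaged over the nodes, and no cross terms or perturbed PL inequalities arise (Sections 2 and 3).

2. **No quadratic growth.** The same inequality bounds the length of each step. Local gradients can therefore be compared with their values at the starting point, and no minimizer enters the proof. One induction covers both deterministic and stochastic errors (Appendix A).

3. **Necessary corrections.** Read literally, Theorems 11 and 12 of [A] are false. The nodes need a common regularizer, as the proofs in [A] tacitly assume, and nearly equal starting points. The number of communications must also depend logarithmically on three further quantities. Section 4 shows that none of these corrections can be dropped.

## 1 Problem Statement

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A matrix $\mathbf x\in\mathbb R^{n\times d}$ has rows $x_i$ with mean $\bar x$. Subtracting a vector from a matrix means subtracting it from every row. For random matrices and vectors put

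$$\|\mathbf x\|_{\mathbb E}^2=\frac1n\,\mathbb E\|\mathbf x\|^2,\qquad \|v\|_{\mathbb E}^2=\mathbb E\|v\|^2 .$$

These are $L^2$ norms, so the triangle inequality holds. Expanding the square gives, for every random vector $v$,

$$\|\mathbf x-v\|_{\mathbb E}^2=\|\mathbf x-\bar x\|_{\mathbb E}^2+\|\bar x-v\|_{\mathbb E}^2.\tag{2}$$

### 1.1 Objective Function

Write $f=\frac1n\sum_i f_i$ and $F^*=\min F$. The function $r$ is proper, closed and convex, and may take the value $+\infty$. Its proximal map

$$\operatorname{prox}_{\alpha r}(z)=\arg\min_u\Big[r(u)+\frac1{2\alpha}\|u-z\|^2\Big]$$

is 1-Lipschitz (Parikh & Boyd, 2014).

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L_i$-Lipschitz, and $L>0$ satisfies $L\ge\frac1n\sum_iL_i$.*

Thus $\nabla f$ is $L$-Lipschitz. In particular, $f+\frac L2\|\cdot\|^2$ is convex, and

$$f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\tfrac L2\|u-x\|^2.\tag{3}$$

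**Assumption 2** (Proximal PL, Karimi et al., 2016). *There is $\mu>0$ such that, for all $x\in\operatorname{dom}r$,*

$$\min_y\Big[\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+r(y)-r(x)\Big]\le-\frac\mu L\big(F(x)-F^*\big).\tag{4}$$

By (3), the left side is at least $F^*-F(x)$. Hence $\mu\le L$ whenever $\operatorname{dom}r$ contains a non-optimal point.

### 1.2 Distributed Minimization Problem

Let $G(\mathbf x)$ be the matrix with rows $\nabla f_i(x_i)$. For a vector $v$, let $G(v)$ have rows $\nabla f_i(v)$. As in Lemma 10 of [A], the oracle error is measured on the whole matrix.

**Assumption 3** (Inexact Gradient). *At $\mathbf x$ the oracle returns $\mathbf g$ such that, conditionally on the past,*

$$\|\mathbb E\mathbf g-G(\mathbf x)\|\le\delta,\qquad \mathbb E\|\mathbf g-\mathbb E\mathbf g\|^2\le\sigma^2 .$$

The deterministic case is $\sigma=0$. We use only the consequence

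$$\|\mathbf g-G(\mathbf x)\|_{\mathbb E}^2\le(\delta^2+\sigma^2)/n.\tag{5}$$

**Assumption 4** (Network). *The mixing matrices $W^0,W^1,\dots$ are doubly stochastic and compatible with the communication graphs. There are an integer $\tau\ge1$ and $\lambda\in(0,1)$ such that every product $W$ of $\tau$ consecutive matrices satisfies $\|W\mathbf x-\bar x\|\le(1-\lambda)\|\mathbf x-\bar x\|$ for all $\mathbf x$.*

The procedure $\mathbf z=\operatorname{Consensus}(\mathbf y,T)$ applies the next $T$ matrices to $\mathbf y$. Doubly stochastic matrices preserve the mean and have operator norm one, so

$$\bar z=\bar y,\qquad\|\mathbf z-\bar z\|\le(1-\lambda)^{\lfloor T/\tau\rfloor}\|\mathbf y-\bar y\|\le e^{1-\lambda T/\tau}\|\mathbf y-\bar y\|.\tag{6}$$

## 2 Proximal Gradient Method

From now on,

$$\alpha=\frac1{4L},\qquad q=\frac\mu{4L}.$$

The next lemma measures the cost of applying the proximal map at an arbitrary point $z$ in place of the exact gradient step. It is a perturbed form of the argument of Karimi et al. (2016).

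**Lemma 5.** *Let Assumptions 1 and 2 hold. Let $x\in\operatorname{dom}r$ and $w=x-\alpha\nabla f(x)$. For any $z$, the point $p=\operatorname{prox}_{\alpha r}(z)$ satisfies*

$$F(p)-F^*+\tfrac{3L}2\|p-x\|^2\le(1-q)\big(F(x)-F^*\big)+2L\|z-w\|^2.\tag{7}$$

*Proof.* Put

$$Q(u)=f(x)+\langle\nabla f(x),u-x\rangle+2L\|u-x\|^2+r(u).$$

Up to a constant, $Q(u)$ equals $r(u)+2L\|u-w\|^2$. So $p$ minimizes the $4L$-strongly convex function $Q(u)-4L\langle z-w,u\rangle$, and for every $u$

$$Q(p)\le Q(u)+4L\langle z-w,p-u\rangle-2L\|p-u\|^2\le Q(u)+2L\|z-w\|^2 .$$

On the left, (3) gives $Q(p)\ge F(p)+\frac{3L}2\|p-x\|^2$. On the right, take $u=x+\frac14(y-x)$, where $y$ attains the minimum in (4). By convexity of $r$, the difference $Q(u)-F(x)$ is at most one quarter of that minimum. Hence $Q(u)\le F(x)-q(F(x)-F^*)$. □

## 3 Analysis for Distributed Case

We study Algorithm 3 of [A].

**Algorithm 1** (Decentralized Proximal Gradient Method). All nodes start at $\bar x^0\in\operatorname{dom}r$. At iteration $k$ they obtain $\mathbf g^k$ from the oracle at $\mathbf x^k$ and perform three steps.

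1. Gradient step: $\mathbf y^{k+1}=\mathbf x^k-\alpha\mathbf g^k$.
2. Consensus: $\mathbf z^{k+1}=\operatorname{Consensus}(\mathbf y^{k+1},T)$.
3. Proximal step: $x_i^{k+1}=\operatorname{prox}_{\alpha r}(z_i^{k+1})$ for each $i$.

Write $\Delta_k=F(\bar x^k)-F^*$ and $w^k=\bar x^k-\alpha\nabla f(\bar x^k)$.

**Lemma 6.** *Under Assumptions 1 and 2, every realization of Algorithm 1 satisfies*

$$\Delta_{k+1}+\tfrac{3L}2\|\bar x^{k+1}-\bar x^k\|^2\le(1-q)\Delta_k+\frac{2L}n\|\mathbf z^{k+1}-w^k\|^2 .$$

*Proof.* The point $\bar x^k$ lies in the convex set $\operatorname{dom}r$. Apply (7) with $x=\bar x^k$ and $z=z_i^{k+1}$, and average over $i$. The left side of (7) is convex in $p$, because $r$ and $f+\frac L2\|\cdot\|^2$ are convex. Jensen's inequality gives the claim. □

A related use of Jensen's inequality for smooth non-convex functions appears in Chen et al. (2024).

For a target accuracy $\varepsilon>0$, define

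$$\Delta=\max\{\Delta_0,\varepsilon\},\qquad\theta=\frac{L\Delta}{\mu\varepsilon},\qquad\zeta^2=\frac1n\sum_{i=1}^n\|\nabla f_i(\bar x^0)-\nabla f(\bar x^0)\|^2,$$

$$\chi=\max\Big\{1,\ \frac{\max_iL_i}L,\ \frac\zeta{\sqrt{L\Delta}},\ \sqrt{\frac n{L\Delta}}\Big\}.\tag{8}$$

The number $\zeta$ involves only the starting point, so no bounded heterogeneity assumption is made. We may suppose $\varepsilon<4\Delta_0$, since otherwise the starting point already meets both guarantees below.

**Theorem 7.** *Let Assumptions 1–4 hold and let $\varepsilon\ge\frac{4(\delta^2+\sigma^2)}{n\mu}$. Run Algorithm 1 with*

$$\alpha=\frac1{4L},\qquad N=\Big\lceil\frac{4L}\mu\ln\frac{4\Delta_0}\varepsilon\Big\rceil,\qquad T\ge\frac\tau\lambda\ln\big(10\chi^2\theta N\big).$$

*Then*

$$\mathbb EF(\bar x^N)-F^*\le\varepsilon,\qquad\mathbb E\|\mathbf x^N-\bar x^N\|\le\frac{\mu\varepsilon}{4L}.$$

*For a deterministic oracle, the same bounds hold without expectations.*

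The proof is in Appendix A.1. Theorems 11 and 12 of [A] have the same $\alpha$, $N$ and conclusions. Theorem 12 has the same condition on $\varepsilon$, and Theorem 11 has the more restrictive $\varepsilon\ge16\delta^2/(n\mu)$. They prescribe

$$T=\Big\lceil\frac{2\tau}\lambda\ln\frac R\varepsilon\Big\rceil,\qquad R=C\,\frac{L^2}{\mu^2}\,\Delta,\tag{9}$$

with $C=64$ and $C=500$ respectively. (The initial objective gap is written $f(\bar x^0)-f(x^*)$ there.)

**Corollary 8.** *The conclusions of Theorem 7 hold with $T$ given by (9) in each of the following cases:*

1. *$\chi\le CL/(9\mu)$;*
2. *the problem and starting point are arbitrary, and $\varepsilon$ is below a positive threshold that depends on them;*
3. *$R$ is replaced by $\max\{R,\ 9\chi L\Delta/\mu\}$.*

The proof is in Appendix A.2.

**Remark 9.** The last entry of (8) is needed only because the tolerance $\mu\varepsilon/(4L)$ changes when $F$ is rescaled. Without that entry, the same proof gives the objective bound together with $\mathbb E\|\mathbf x^N-\bar x^N\|^2\le n\mu\varepsilon/(36L^2)$.

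**Remark 10.** The starting points need not be exactly equal. The proof uses only $\|\mathbf x^0-\bar x^0\|\le\sqrt n\,c$, with $c$ as in Appendix A.1. One preliminary call of Consensus achieves this without changing $\bar x^0$.

## 4 Examples

These examples justify the corrections to [A] and play no part in the proof. All have $d=1$ and exact gradients. Unless stated otherwise, every node starts at $1$.

In the first two examples, $r=0$ and $W^k=\frac12(I+\frac1n\mathbf 1\mathbf 1^\top)$. Thus $\tau=1$, $\lambda=\frac12$, and Consensus multiplies deviations from the mean by $\rho=2^{-T}$. Also $f(x)=tx^2/2+\text{const}$, $L=\mu=t$ and $\varepsilon=t/4$, for a parameter $t>0$. Then $N=9$, and (9) gives $T=20$ or $T=28$ whatever the remaining data are.

**Heterogeneity and scale.** Take $n=2$, $f_1=t(x^2+bx)$ and $f_2=-tbx$, with $b>0$. The last three entries of (8) are $2$, $\sqrt2(1+b)$ and $2/t$. With $v_k=(x_2^k-x_1^k)/2$, the algorithm reads

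$$\bar x^{k+1}=\frac{3\bar x^k+v_k}4,\qquad v_{k+1}=\rho\,\frac{\bar x^k+3v_k+b}4 .$$

All terms are nonnegative, so $v_N\ge\rho b/4$ and $\bar x^N\ge\rho b/16$.

- For $t=1$, the objective guarantee forces $T\ge\log_2(b/16)$.
- For $b=1$, the consensus guarantee forces $T\ge\log_2(4/t)$.

So (9) fails for large $b$ and for small $t$, and in both cases $\log_2\chi-O(1)$ rounds are necessary. If unequal starting points with $\bar x^0=1$ and $v_0>0$ are allowed, then $\bar x^N\ge(3/4)^8v_0/4$ for every $T$. The initial disagreement must therefore be restricted too.

**Unequal smoothness constants.** Take $t=\sqrt n$, $f_1=t\big(\frac n2(x-1)^2+x\big)$ and $f_i=tx$ for $i>1$. The last three entries of (8) are $n$, $0$ and $\sqrt2$. For $m_k=1-\bar x^k$ and $u_k=1-x_1^k$ we have

$$m_{k+1}=m_k+\frac{1-u_k}4,\qquad u_{k+1}=\rho\Big(u_k+\frac{1-nu_k}4\Big)+(1-\rho)m_{k+1},$$

with $m_1=u_1=\frac14$. Fix $T$. By induction, for $k\ge1$ both $u_k$ and $m_{k+1}$ are polynomials in $n$ of degree exactly $k-1$. Hence $|\bar x^N|\to\infty$ as $n\to\infty$, and the objective guarantee fails. The entry $\max_iL_i/L$ cannot be deleted from (8).

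**Different regularizers.** Take $n=2$, exact averaging, $f_1=f_2=\frac12(x-1)^2$, $r_1=2|x|$ and $r_2=0$. Let node $i$ apply $\operatorname{prox}_{\alpha r_i}$. The objective $F=\frac12(x-1)^2+|x|$ has $L=\mu=1$, and $F(x)-F^*=x^2/2$ for $x\ge0$.

If $\bar x^k\ge0$, both nodes receive $z=(3\bar x^k+1)/4\ge\frac14$, so $\bar x^{k+1}\ge\frac18$. The gap never falls below $1/128$. See Alghunaim et al. (2019) for a general obstruction with node-specific regularizers.

## 5 Conclusion

The convergence theorem follows from inequality (7). Convexity of its left side carries it from one node to the network, and its quadratic term limits how fast the local gradients can move apart. The resulting complexity is $N$ oracle calls per node and $O\big(N\frac\tau\lambda\ln(2\chi\theta)\big)$ communication rounds, for both deterministic and stochastic errors.

## REFERENCES

S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. arXiv:1909.06479, 2019.

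Anonymous [A]. Decentralized proximal gradient method for non-convex composite problems with inexact gradient. Manuscript under double-blind review, n.d.

A. I. Chen and A. Ozdaglar. A fast distributed proximal-gradient method. arXiv:1210.2289, 2012.

X. Chen, T. Cao, and G. Scutari. Enhancing convergence of decentralized gradient tracking under the KL property. arXiv:2412.09556, 2024.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.

S. Kim, L. Madden, and E. Dall'Anese. Online stochastic gradient methods under sub-Weibull noise and the Polyak-Łojasiewicz condition. arXiv:2108.03285, 2021.

I. Kuruzov, M. Alkousa, F. Stonyakin, and A. Gasnikov. Gradient-type methods for decentralized optimization problems with Polyak-Łojasiewicz condition over time-varying networks. arXiv:2210.03810, 2022.

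Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. arXiv:1802.04477, 2018.

N. Parikh and S. Boyd. Proximal algorithms. *Foundations and Trends in Optimization*, 1(3):127–239, 2014.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900, 2016.

A. Rogozin, A. Novitskii, and A. Gasnikov. Decentralized proximal optimization method with consensus procedure. arXiv:2304.03557, 2023.

## A Appendix: Proofs for Distributed Case

### A.1 Proof of Theorem 7

*Proof.* Define a step length $s$ and a consensus radius $c$ by

$$s=\sqrt{\Delta/L},\qquad c=\frac s{6\chi\theta}.$$

Since $\sqrt{\mu\varepsilon}=Ls/\sqrt\theta$ and $\theta\ge1$, we have

$$6\chi Lc\le\sqrt{\mu\varepsilon}\le Ls.\tag{10}$$

By (8), the map $G$ is $\chi L$-Lipschitz and $\zeta\le\chi Ls$. We prove by induction that, for $0\le k\le N$,

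$$\|\mathbf x^k-\bar x^k\|_{\mathbb E}\le c,\qquad\mathbb E\Delta_k\le(1-q)^k\Delta_0+\frac\varepsilon2,\qquad\|\bar x^k-\bar x^0\|_{\mathbb E}\le ks.\tag{11}$$

This is clear for $k=0$. Assume it for some $k<N$, and write $\mathbf y=\mathbf y^{k+1}$ and $\mathbf z=\mathbf z^{k+1}$. By (5), the condition on $\varepsilon$, and (10),

$$\|\mathbf g^k-G(\bar x^k)\|_{\mathbb E}\le\tfrac12\sqrt{\mu\varepsilon}+\chi Lc\le\tfrac23\sqrt{\mu\varepsilon}.\tag{12}$$

*Consensus.* Passing through $G(\bar x^k)$ and $G(\bar x^0)$, we get

$$\|\mathbf g^k-\nabla f(\bar x^0)\|_{\mathbb E}\le\tfrac23Ls+\chi Lks+\zeta\le\big(N+\tfrac23\big)\chi Ls .$$

By (2), the same bound holds for $\|\mathbf g^k-\bar g^k\|_{\mathbb E}$. Since $c\le s/6$,

$$\|\mathbf y-\bar y\|_{\mathbb E}\le c+\tfrac14\big(N+\tfrac23\big)\chi s\le\tfrac7{12}N\chi s .$$

Now (6), the choice of $T$, and $7e<20$ give

$$\|\mathbf z-\bar z\|_{\mathbb E}\le\frac e{10\chi^2\theta N}\cdot\frac7{12}N\chi s\le c.$$

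By (2) and the Lipschitz property of the proximal map,

$$\|\mathbf x^{k+1}-\bar x^{k+1}\|_{\mathbb E}\le\|\mathbf x^{k+1}-\operatorname{prox}_{\alpha r}(\bar z)\|_{\mathbb E}\le c .$$

This is the first part of (11) for $k+1$.

*Descent.* The vector $\bar z-w^k$ is the mean row of $-\alpha(\mathbf g^k-G(\bar x^k))$. Hence (2), (12) and (10) give

$$2L\|\mathbf z-w^k\|_{\mathbb E}^2\le2L\Big(c^2+\tfrac49\alpha^2\mu\varepsilon\Big)\le\frac{\mu\varepsilon}{9L}\le\frac{q\varepsilon}2 .$$

Taking expectations in Lemma 6, we obtain

$$\mathbb E\Delta_{k+1}+\frac{3L}2\|\bar x^{k+1}-\bar x^k\|_{\mathbb E}^2\le(1-q)^{k+1}\Delta_0+\frac\varepsilon2\le\frac{3L}2s^2 .$$

Both terms on the left are nonnegative. The bound on the first is the second part of (11). The bound on the second says $\|\bar x^{k+1}-\bar x^k\|_{\mathbb E}\le s$, which gives the third part. The induction is complete.

At $k=N$ we have $(1-q)^N\Delta_0\le e^{-qN}\Delta_0\le\varepsilon/4$, so $\mathbb E\Delta_N\le3\varepsilon/4$. Finally, by the Cauchy–Schwarz inequality and (8),

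$$\mathbb E\|\mathbf x^N-\bar x^N\|\le\sqrt n\,c=\frac{\mu\varepsilon}{6L\chi}\sqrt{\frac n{L\Delta}}\le\frac{\mu\varepsilon}{6L}.\qquad\square$$

### A.2 Proof of Corollary 8

*Proof.* It suffices to check that $(R/\varepsilon)^2\ge10\chi^2\theta N$. From $\ln a\le a/e$ we get $N\le16\theta/e+1\le7\theta$. In cases 1 and 3 we have $R/\varepsilon\ge9\chi\theta$, and the inequality follows because $81\ge70$.

In case 2, the numbers $R$ and $\chi$ do not depend on $\varepsilon$ once $\varepsilon\le\Delta_0$. As $\varepsilon\to0$, the left side grows like $\varepsilon^{-2}$, while the right side grows like $\varepsilon^{-1}\ln(1/\varepsilon)$. □
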